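# A Short Proof of the Regret Bound for Heteroscedastic Linear Bandits With Reneging

Claude

*Autonomous unpublished manuscript*

## Abstract

When one poor outcome can drive a user away, a service has to learn the variance of its actions as well as their mean. Hsieh, Liu, Bhattacharya and Kumar modeled this problem by heteroscedastic linear bandits with reneging. Their main theorem bounds the regret of the HR-UCB policy by $\mathcal O\big(\sqrt{T(\log T)^3}\big)$. We give a short, self-contained proof of that theorem in its explicit form. A two-line estimate for a truncated squared Gaussian lets one Gaussian integral control both the mean estimator and the variance estimator. No concentration inequality for matrices, quadratic forms or sub-exponential martingales is needed.

## 1 Introduction

A patient, an investor or a cloud customer may leave after a single disappointing result. The chance of such a result depends on both the mean and the spread of the outcome, and both vary with the action. Hsieh et al. (2019), hereafter HLBK, take the mean and the variance to be linear in a context vector. Their policy, HR-UCB, estimates the mean by ridge regression and the variance by a second regression on the squared residuals. It then maximizes an optimistic estimate of the user's lifetime.

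The second regression is the difficult part, because its responses have exponential tails and each depends on the whole sample. HLBK split its error into three random terms. They bound these using the confidence ellipsoid of Abbasi-Yadkori et al. (2011), a tail inequality for quadratic forms (Erdős et al., 2012), and a tail inequality for matrix Gaussian series (Tropp, 2012). A second-order expansion then converts parameter errors into lifetime errors.

That route also leaves two matters unresolved. The two tail inequalities require errors that are independent given all the contexts, whereas a bandit policy chooses later contexts from earlier errors. Also, the expansion requires parameters in fixed norm balls, which the estimates can leave.

**Contributions.**

1. We obtain both confidence sets from one elementary lemma, valid for adaptively collected data. A bound on $\max_i|\varepsilon_i|$ does two jobs: it makes the squared noise sub-Gaussian at the right scale, and it controls the effect of the residuals deterministically.
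2. We replace the second-order expansion by a first-derivative estimate that holds wherever the estimates fall.
3. We deduce the regret inequality of HLBK (their Theorem 3), with the same estimators and confidence widths, for every dimension and every regularization parameter. No result from the cited papers is used in the proofs.

## 2 Related Work

We know of no proof of the regret theorem other than the original. Two lines of work bear on its ingredients.

**Self-Normalized Concentration.** Lemma 1 is the method of mixtures (de la Peña et al., 2004) in the form given by Abbasi-Yadkori et al. (2011), with an indicator inserted. The final summation is the elliptical potential argument (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

Bernstein-type self-normalized bounds are known for bounded noise (Faury et al., 2020; Zhou et al., 2021) and for sub-exponential noise (Whitehouse et al., 2023; Martinez-Taboada et al., 2025). The latter two apply to squared Gaussian noise. They rest on covering arguments and on an inequality of Pinelis (1994), respectively. Here the classical sub-Gaussian computation turns out to suffice.

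Lemma 2 is modeled on Lemma 2.1 of Bercu and Touati (2008), which compensates a centered variable $Y$ by $Y^2$ in the exponent. For $Y=Z^2-1$ we compensate by $Z^2$ instead, which avoids losing a factor $\sqrt{\log T}$. The underlying principle is folklore: a truncated sub-exponential variable has a sub-Gaussian variance proxy proportional to the truncation level.

**Heteroscedastic Regression.** Chaudhuri et al. (2017) and Weltz et al. (2023) give finite-sample guarantees under structured variance models. The latter separate mean and variance estimation by splitting the sample. HR-UCB uses one sample for both. The model, the policy and the idea of comparing squared residuals with squared errors are taken from HLBK.

## 3 Problem Formulation

Users $t=1,2,\dots$ are served in turn. User $t$ presents a finite set $\mathcal X_t$ of contexts in the unit ball of $\mathbb R^d$ and a satisfaction level $\beta_t\ge -B$, where $B>0$. Both may depend on the past. In each round the decision maker picks $x\in\mathcal X_t$ and observes an outcome whose conditional law, given everything so far, is
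$$\mathcal N\big(\theta_*^\top x,\ f(\phi_*^\top x)\big).$$
The user leaves at the first outcome below $\beta_t$.

The unknown parameters satisfy $\|\theta_*\|_2\le1$ and $\|\phi_*\|_2\le L$. The known function $f$ is affine with slope $M_f>0$, and $0\le f\le\sigma_{\max}^2$ on $[-L,L]$. Every offered context has variance at least $\sigma_{\min}^2>0$. We write $\sigma=\sigma_{\max}$ and note that
$$2M_fL=f(L)-f(-L)\le\sigma^2. \tag{1}$$

If $x$ is played repeatedly, the lifetime of user $t$ is geometric with mean
$$h_t(x)=\frac{1}{\Phi\Big(\frac{\beta_t-\theta_*^\top x}{\sqrt{f(\phi_*^\top x)}}\Big)}\ \le\ H:=\frac1{\Phi\big(-\frac{B+1}{\sigma_{\min}}\big)}, \tag{2}$$
where $\Phi$ is the standard normal distribution function. A policy that plays $y_t$ throughout the stay of user $t$ has pseudo regret
$$\mathrm{Regret}_T=\sum_{t=1}^Tw_t,\qquad w_t=\max_{x\in\mathcal X_t}h_t(x)-h_t(y_t).$$

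## 4 Algorithms and Results

We treat the regression problem first, then the policy, then its regret.

### 4.1 Heteroscedastic Regression

#### 4.1.1 Generalized Least Squares Estimators

Let $(\mathcal F_i)_{i\ge0}$ be a filtration. Consider $\mathcal F_{i-1}$-measurable contexts $x_i$ in the unit ball and $\mathcal F_i$-measurable outcomes
$$r_i=\theta_*^\top x_i+\varepsilon_i,\qquad \varepsilon_i=\sigma_iZ_i,\qquad \sigma_i^2=f(\phi_*^\top x_i),$$
where $Z_i$ is standard normal given $\mathcal F_{i-1}$. Let $X_n$ have rows $x_1^\top,\dots,x_n^\top$, and put $V_n=\lambda I+X_n^\top X_n$ with $\lambda>0$. The estimators (GLSE) are
$$\widehat\theta_n=V_n^{-1}X_n^\top r,\qquad \widehat\varepsilon=r-X_n\widehat\theta_n,\qquad \widehat\phi_n=V_n^{-1}X_n^\top f^{-1}(\widehat\varepsilon\circ\widehat\varepsilon).$$
The product $\circ$ and the map $f^{-1}$ act coordinatewise. We write $\|w\|_V^2=w^\top Vw$ and drop the subscript $n$ when it is fixed.

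For all $w\in\mathbb R^d$ and $z\in\mathbb R^n$, the relation $X^\top X\preceq V$ gives
$$\|Xw\|_2\le\|w\|_V,\qquad \|X^\top z\|_{V^{-1}}\le\|z\|_2, \tag{3}$$
since both say that $XV^{-1/2}$ has operator norm at most one. The identity $V^{-1}X^\top(Xw+z)-w=V^{-1}(X^\top z-\lambda w)$ and $V\succeq\lambda I$ give
$$\big\|V^{-1}X^\top(Xw+z)-w\big\|_V\le\|X^\top z\|_{V^{-1}}+\sqrt\lambda\,\|w\|_2. \tag{4}$$
Finally, $\operatorname{tr}V\le\lambda d+n$, so the AM–GM inequality for the eigenvalues gives
$$\log\det(V/\lambda)\le d\log\Big(1+\frac n{\lambda d}\Big). \tag{5}$$

#### 4.1.2 Confidence Sets for GLSE

Fix $\delta\in(0,1)$ and define
$$\ell_n=\log\frac{5n^2}{\delta},\qquad \gamma_n=\sqrt{d\log\Big(1+\frac n{\lambda d}\Big)+2\ell_n},\qquad a_n=\sigma\gamma_n+\sqrt\lambda .$$
Note that $\gamma_n\ge1$.

**Theorem 1.** *With probability at least $1-\delta$, for all $n\ge1$,*
$$\|\widehat\theta_n-\theta_*\|_{V_n}\le a_n,\qquad \|\widehat\phi_n-\phi_*\|_{V_n}\le\frac{5a_n^2}{M_f}+L\sqrt\lambda. \tag{6}$$

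**Remark 1.** The second radius is $\mathcal O(\log n+\log\frac1\delta)$, as in Theorem 1 of HLBK, but the contexts may now be adaptive. Appendix A.5 also recovers their exact radius under their independence hypothesis. The regret analysis does not use that appendix.

The proof rests on two lemmas.

**Lemma 1.** *Fix $n\ge1$ and constants $c,\ell>0$. For $i\le n$, let $z_i$ be $\mathcal F_i$-measurable and let $G_i\in\mathcal F_i$. Suppose that*
$$\mathbb E\big[e^{sz_i}\mathbf 1_{G_i}\mid\mathcal F_{i-1}\big]\le e^{c^2s^2/2}$$
*for every real $\mathcal F_{i-1}$-measurable $s$. Then, with $G=G_1\cap\dots\cap G_n$,*
$$\mathbb P\Big(G\cap\Big\{\|X^\top z\|_{V^{-1}}^2>c^2\big(\log\det(V/\lambda)+2\ell\big)\Big\}\Big)\le e^{-\ell}.$$

*Proof.* Average the hypothesis over a Gaussian direction and apply Markov's inequality; see Appendix A.1. ∎

The next lemma brings squared noise within the scope of Lemma 1. It holds for every real $s$, and its exponent contains $m^2$ where Hoeffding's lemma would give $m^4$.

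**Lemma 2.** *If $Z$ is standard normal, then for all $m>0$ and $s\in\mathbb R$,*
$$\mathbb E\big[e^{s(Z^2-1)}\mathbf 1_{\{|Z|\le m\}}\big]\le e^{s^2(m^2+1)}.$$

*Proof.* We have $s-s^2<\frac12$ and $(1-2s+2s^2)(1+2s+2s^2)=1+4s^4\ge1$. Hence
$$\mathbb E\,e^{(s-s^2)Z^2}=(1-2s+2s^2)^{-1/2}\le(1+2s+2s^2)^{1/2}\le e^{s+s^2}.$$
On $\{|Z|\le m\}$ we have $e^{s(Z^2-1)}\le e^{s^2m^2-s}\,e^{(s-s^2)Z^2}$. Take expectations. ∎

*Proof of Theorem 1.* Put $\eta_i=\varepsilon_i^2-\sigma_i^2=\sigma_i^2(Z_i^2-1)$. For each $n$, apply Lemma 1 twice with $\ell=\ell_n$:

- to $z=\varepsilon$, with $G_i$ the whole space and $c=\sigma$;
- to $z=\eta$, with $G_i=\{Z_i^2\le2\ell_i\}$ and $c=2\sigma^2\gamma_n$.

The second application is justified by Lemma 2 with $s\sigma_i^2$ in place of $s$, because $2\ell_i+1\le2\gamma_n^2$ for $i\le n$.

The Gaussian tail bound gives $\mathbb P(Z_i^2>2\ell_i)\le e^{-\ell_i}$. By (5), outside an event of probability at most $3\sum_ne^{-\ell_n}=\pi^2\delta/10<\delta$, we therefore have for every $n$
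$$\max_{i\le n}|\varepsilon_i|\le\sigma\gamma_n,\qquad \|X^\top\varepsilon\|_{V^{-1}}\le\sigma\gamma_n,\qquad \|X^\top\eta\|_{V^{-1}}\le2\sigma^2\gamma_n^2 .$$

The rest is deterministic. The bound on $\widehat\theta_n$ is (4) with $w=\theta_*$ and $z=\varepsilon$. By (3), it implies $\|\widehat\varepsilon-\varepsilon\|_2\le a_n$, and so $\|\widehat\varepsilon+\varepsilon\|_\infty\le3a_n$. Factoring the difference of squares gives
$$\|\widehat\varepsilon\circ\widehat\varepsilon-\varepsilon\circ\varepsilon\|_2\le3a_n^2.$$
Since $f$ is affine, $f^{-1}(\widehat\varepsilon_i^{\,2})=\phi_*^\top x_i+(\eta_i+\widehat\varepsilon_i^{\,2}-\varepsilon_i^2)/M_f$. Thus (4) and (3) give
$$M_f\|\widehat\phi_n-\phi_*\|_V\le\|X^\top\eta\|_{V^{-1}}+\|\widehat\varepsilon\circ\widehat\varepsilon-\varepsilon\circ\varepsilon\|_2+M_fL\sqrt\lambda. \tag{7}$$
The right side is at most $5a_n^2+M_fL\sqrt\lambda$. ∎

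### 4.2 Heteroscedastic UCB Policy

#### 4.2.1 An Oracle Policy

Let $p_t$ be the smallest one-round reneging probability among the contexts in $\mathcal X_t$. Under any policy, user $t$ survives $k$ rounds with probability at most $(1-p_t)^k$. Repeating the best action attains this bound. So $\max_xh_t(x)$ is the optimal expected lifetime, and the benchmark in Section 3 is the oracle of HLBK.

No user can cost more than $H$ in regret, so lifetime errors only need to be controlled up to that level.

**Lemma 3.** *Let $\beta\ge-B$, $|u|\le1$, $v\ge\sigma_{\min}^2$ and $h=1/\Phi\big((\beta-u)/\sqrt v\big)$. For any $\widehat u,\widehat v\in\mathbb R$, define $\widehat h$ by the same formula if $\widehat v>0$, and arbitrarily otherwise. Then*
$$\min\{H,|\widehat h-h|\}\le2H^2\Delta,\qquad\text{where }\ \Delta=\frac{|\widehat u-u|}{\sigma_{\min}}+\frac{|\widehat v-v|}{\sigma_{\min}^2}.$$

*Proof.* The claim is trivial for large $\Delta$ and follows from the mean value theorem for small $\Delta$; see Appendix A.2. ∎

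#### 4.2.2 The HR-UCB Policy

The policy stores a sample set $\mathcal S$ whose size is limited by a nondecreasing function $\Gamma$. Let $n_t$ be its size after user $t$, so that $n_t\le\lceil\Gamma(t)\rceil$. The confidence width of HLBK is
$$\xi_t(\delta)=C_3\,\alpha^{(1)}_{n_t}(\delta)+C_4\,\rho_{n_t}(\delta/n_t^2),$$
where
$$\begin{aligned}
\alpha_n^{(1)}(\delta)&=\sigma^2\sqrt{d\log\tfrac{n+\lambda}{\delta\lambda}}+\sqrt\lambda,\\
\alpha^{(2)}(\delta)&=\sigma^2\sqrt{2d\Big(\big(\tfrac1{C_2}\log\tfrac{C_1}\delta\big)^2+1\Big)},\qquad \alpha^{(3)}(\delta)=\sigma\sqrt{2d\log\tfrac d\delta},\\
\rho_n(\delta)&=\frac1{M_f}\Big\{\alpha_n^{(1)}(\tfrac\delta3)\Big(\alpha_n^{(1)}(\tfrac\delta3)+2\alpha^{(3)}(\tfrac\delta3)\Big)+\alpha^{(2)}(\tfrac\delta3)\Big\}+L^2\sqrt\lambda .
\end{aligned}$$

HLBK do not evaluate $C_1,\dots,C_4$. In particular, $C_3$ and $C_4$ are finite constants in a Lipschitz estimate (their Theorem 2), which remains true when they are enlarged. We allow any choice with
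$$C_1\ge1,\qquad C_2,C_3>0,\qquad C_4\ge\frac{2M_fH^2}{\sigma_{\min}^2}\Big(7+\frac{18}{\sigma^2}\Big). \tag{8}$$
This threshold does not depend on $d$, $\lambda$, $\delta$, $\Gamma$ or $T$. The width $\xi_t(\delta)$ is nondecreasing in $t$ and nonincreasing in $\delta$.

**Algorithm 1 (HR-UCB).** For each user $t$, with $n=n_{t-1}$:

1. Compute $\widehat\theta_n$ and $\widehat\phi_n$ from $\mathcal S$. Let $\widehat h_t$ be the function $h_t$ of (2) with these estimates in place of $\theta_*$ and $\phi_*$.
2. Choose $y_t\in\mathcal X_t$ maximizing $Q_t(x)=\widehat h_t(x)+\xi_{t-1}(\delta)\|x\|_{V_n^{-1}}$.
3. Play $y_t$ until the user leaves. In each round, add the context and outcome to $\mathcal S$ if $|\mathcal S|<\Gamma(t)$.

The original description leaves two cases undefined. For the first user, we take zero estimates and $V_0=\lambda I$, and we evaluate $\xi_0$ at sample size one. If an estimated variance is not positive, $\widehat h_t(x)$ may be any nonnegative number. The estimates are never projected or clipped.

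Like the original proof, ours uses the following property of the sample set.

> **(R)** The first outcome of every user is stored.

It holds whenever $\Gamma(1)>0$ and $\Gamma(t+1)\ge\Gamma(t)+1$, since then $n_t<\Gamma(t+1)$. This covers the choice $\Gamma(t)=Kt$ with $K\ge1$ that HLBK make when defining the policy.

The stored data fit Section 4.1, because the decision to store a round is determined before its outcome is seen. Let $\mathcal F_{i-1}$ be the entire history just before the $i$-th stored outcome, including its context and all earlier unstored rounds. Given $\mathcal F_{i-1}$, that outcome has the required Gaussian law. Lifetimes are almost surely finite, so (R) yields an infinite sequence of samples. (For a finite horizon, append dummy users.) Theorem 1 is uniform in $n$, so it applies at the random sizes $n_t$.

**Lemma 4.** *Assume (8). On the event of Theorem 1, for every $t\ge1$ we have $Q_t\ge h_t$ on $\mathcal X_t$, and*
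$$w_t\le2\,\xi_{t-1}(\delta)\min\Big\{1,\ \|y_t\|_{V_{n_{t-1}}^{-1}}\Big\}.$$

*Proof.* Substitute (6) into Lemma 3; see Appendix A.3. ∎

### 4.3 Regret Analysis

**Theorem 2 (Theorem 3 of HLBK).** *Let $\lambda>0$ and $\delta\in(0,1)$, and assume (8) and (R). With probability at least $1-\delta$, HR-UCB satisfies, for all $T\ge1$,*
$$\mathrm{Regret}_T\le\sqrt{8\,\xi_T^2(\delta)\,T\,d\log\frac{T+\lambda d}{\lambda d}}=\mathcal O\bigg(\sqrt{T\log\Gamma(T)\Big(\log\Gamma(T)+\log\frac1\delta\Big)^2}\bigg). \tag{9}$$
*For $\Gamma(t)=Kt$ with $K\ge1$, this is $\mathcal O\Big(\sqrt{T\log T\,(\log T+\log\frac1\delta)^2}\Big)$.*

*Proof.* Sum Lemma 4 using a telescoping determinant; see Appendix A.4. ∎

**Remark 2.** HLBK state (9) with the larger width $\xi_T(\delta/3)$. Their inequality therefore follows whether the policy is run with parameter $\delta$ or $\delta/3$. Since $\mathrm{Regret}_T\le HT$ always, the choices $\delta=1/T$ and $\Gamma(t)=Kt$ give expected regret $\mathcal O\big(\sqrt{T(\log T)^3}\big)$.

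**Remark 3.** Property (R) cannot be dropped. In particular, the "$K>0$" in the statement of HLBK's theorem must be read as $K\ge1$, as in their description of the policy.

To see this, let $0<K<1$. Then $n_t=\lceil Kt\rceil$, so it is known in advance which users contribute a sample. Take $d=L=1$, $\theta_*=-1$, $\phi_*=0$, $f(z)=z+2$ and $\beta_t=0$. Offer contributing users only the context $0$, and offer all others $\{0,1\}$. Both estimates stay at zero, so HR-UCB plays $1$ whenever it can. Its regret is $(T-\lceil KT\rceil)\big(2-1/\Phi(2^{-1/2})\big)$, which is linear in $T$.

## 5 Concluding Remarks

The regret bound for HR-UCB follows from the standard linear bandit argument together with two scalar estimates, Lemmas 2 and 3. Reusing one sample for both regressions needs no separate probabilistic analysis, because the residuals are within $a_n$ of the true errors in Euclidean norm. Theorem 1 makes no reference to reneging, so it is also available for other objectives that depend on a mean and a variance. We have not tried to optimize the factor $H^2$ in (8).

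## A Appendix

### A.1 Proof of Lemma 1

Rescale $z$ so that $c=1$. For fixed $u\in\mathbb R^d$, successive conditioning with $s=u^\top x_i$ gives
$$\mathbb E\Big[\mathbf 1_G\exp\big(u^\top X^\top z-\tfrac12\|Xu\|_2^2\big)\Big]\le1.$$
Integrate over $u\sim\mathcal N(0,\lambda^{-1}I)$ and complete the square:
$$\mathbb E\Big[\mathbf 1_G\,\det(V/\lambda)^{-1/2}\exp\big(\tfrac12\|X^\top z\|_{V^{-1}}^2\big)\Big]\le1.$$
Markov's inequality at level $e^\ell$ gives the claim. ∎

### A.2 Proof of Lemma 3

If $\Delta\ge1/(2H)$, then $2H^2\Delta\ge H$ and there is nothing to prove. Otherwise $\Delta<\frac12$, so the variance is at least $\sigma_{\min}^2/2$ along the segment from $(u,v)$ to $(\widehat u,\widehat v)$.

At a point $(u',v')$ of this segment, put $z=(\beta-u')/\sqrt{v'}$. Both $\Phi'(z)$ and $|z|\Phi'(z)$ are at most $\frac12$, so
$$\Big|\frac{\partial\Phi(z)}{\partial u'}\Big|=\frac{\Phi'(z)}{\sqrt{v'}}\le\frac1{\sigma_{\min}},\qquad \Big|\frac{\partial\Phi(z)}{\partial v'}\Big|=\frac{|z|\Phi'(z)}{2v'}\le\frac1{\sigma_{\min}^2}.$$
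Hence $|1/\widehat h-1/h|\le\Delta<1/(2H)$. Since $h\le H$, this forces $\widehat h\le2H$. Therefore $|\widehat h-h|\le h\widehat h\,\Delta\le2H^2\Delta$. ∎

### A.3 Proof of Lemma 4

Write $V=V_{n_{t-1}}$, $n=\max\{n_{t-1},1\}$ and $\xi=\xi_{t-1}(\delta)$. The current estimates satisfy the bounds (6) in the norm $\|\cdot\|_V$. For $t=1$ this follows from $\|\theta_*\|_2\le1$ and $\|\phi_*\|_2\le L$. Lemma 3, the Cauchy–Schwarz inequality and $a_n\ge\sigma_{\min}$ give, for $x\in\mathcal X_t$,
$$\min\{H,|\widehat h_t(x)-h_t(x)|\}\le\zeta\,\|x\|_{V^{-1}},\qquad \zeta:=\frac{2H^2}{\sigma_{\min}^2}\big(6a_n^2+M_fL\sqrt\lambda\big)\ge H. \tag{10}$$

We check that $\zeta\le\xi$. Put $\Lambda=\log\frac{3n^2(n+\lambda)}{\delta\lambda}\ge1$ and $\alpha=\alpha_n^{(1)}\big(\frac{\delta}{3n^2}\big)=\sigma^2\sqrt{d\Lambda}+\sqrt\lambda$. Since $5^2\le3^3$, we have $\gamma_n^2\le3d\Lambda$, and hence $a_n^2\le(1+3/\sigma^2)\alpha^2$. By (1), $M_fL\sqrt\lambda\le2\sigma^2\sqrt\lambda\le\alpha^2$. So (8) gives $\zeta\le C_4\alpha^2/M_f\le\xi$.

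Because $\widehat h_t\ge0$ and $h_t\le H$, we have $h_t-\widehat h_t\le\min\{H,|\widehat h_t-h_t|\}$. Thus (10) gives $Q_t\ge h_t$. As $y_t$ maximizes $Q_t$,
$$w_t\le Q_t(y_t)-h_t(y_t)\le|\widehat h_t(y_t)-h_t(y_t)|+\xi\|y_t\|_{V^{-1}}.$$
Since also $w_t\le H$, the absolute value may be replaced by its minimum with $H$. Then (10) yields $w_t\le2\xi\|y_t\|_{V^{-1}}$. Together with $w_t\le H\le\xi$, this proves the lemma. ∎

### A.4 Proof of Theorem 2

Let $W_t=\lambda I+\sum_{j\le t}y_jy_j^\top$ and $q_t=\|y_t\|_{W_{t-1}^{-1}}^2$. By (R), $V_{n_t}\succeq W_t$. On the event of Theorem 1, Lemma 4 therefore gives, for $t\le T$,
$$w_t^2\le4\xi_T^2(\delta)\min\{1,q_t\}\le8\xi_T^2(\delta)\log(1+q_t).$$
Now $1+q_t=\det W_t/\det W_{t-1}$, so the logarithms telescope. By the Cauchy–Schwarz inequality and (5) applied to $W_T$,
$$\mathrm{Regret}_T^2\le T\sum_{t=1}^Tw_t^2\le8\xi_T^2(\delta)\,T\log\det(W_T/\lambda)\le8\xi_T^2(\delta)\,T\,d\log\frac{T+\lambda d}{\lambda d}.$$
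The asymptotic forms follow from $T\le n_T\le\lceil\Gamma(T)\rceil$ and $\xi_T(\delta)=\mathcal O(\log n_T+\log\frac1\delta)$. ∎

### A.5 The Original Confidence Radius

This supplement is not needed for Theorem 2. It shows that Lemmas 1 and 2 also give Theorem 1 of HLBK with its exact radius.

**Proposition.** *Suppose that, given all the contexts, the errors are independent with $\varepsilon_i\sim\mathcal N(0,\sigma_i^2)$. Take $C_1=1$ and $C_2=1/15$. With probability at least $1-2\delta$, we have $\|\widehat\phi_n-\phi_*\|_{V_n}\le\rho_n(\delta/n^2)$ for all $n\ge1$.*

*Proof.* Condition on the contexts, fix $n$, and put $\ell=\log(4n^3/\delta)\ge1$. With $P=XV^{-1}X^\top$, write
$$\widehat\varepsilon=g+k,\qquad g=(I-P)\varepsilon,\qquad k=\lambda XV^{-1}\theta_*.$$
Since $0\preceq P\preceq I$, each $g_i$ is a centered Gaussian of variance at most $\sigma^2$. Also $\|k\|_2\le\sqrt\lambda/2$, because the singular values of $\lambda XV^{-1}$ have the form $\lambda s/(s^2+\lambda)$.

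As $V$ is now deterministic, Lemma 1 applies to the contexts $V^{-1/2}x_i$ with regularization parameter $1$. Their regularized Gram matrix is at most $2I$, so the resulting bound is
$$\|X^\top z\|_{V^{-1}}^2\le2c^2(d\log2+2\ell)\le6c^2d\ell.$$
Use this for $\varepsilon$ with $c=\sigma$. By Lemma 2, it also applies to $\eta$ with $G_i=\{Z_i^2\le2\ell\}$ and $c^2=6\sigma^4\ell$. Outside an event of probability at most $(2n+2)e^{-\ell}\le\delta/n^2$, we obtain
$$\|\varepsilon\|_\infty,\|g\|_\infty\le\sigma\sqrt{2\ell},\qquad \|P\varepsilon\|_2\le\|X^\top\varepsilon\|_{V^{-1}}\le\sigma\sqrt{6d\ell},\qquad \|X^\top\eta\|_{V^{-1}}\le6\sigma^2\sqrt d\,\ell.$$
Consequently the vector $\widehat\varepsilon\circ\widehat\varepsilon-\varepsilon\circ\varepsilon=-(P\varepsilon)\circ(g+\varepsilon)+2g\circ k+k\circ k$ has Euclidean norm at most
$$7\sigma^2\sqrt d\,\ell+\sigma\sqrt{2\ell\lambda}+\lambda/4\le8\sigma^2\sqrt d\,\ell+\lambda.$$
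The deterministic inequality (7) now gives
$$M_f\|\widehat\phi_n-\phi_*\|_V\le14\sigma^2\sqrt d\,\ell+\big(\lambda+M_fL\sqrt\lambda\big).$$
Put $\delta'=\delta/(3n^2)$. Since $\ell\le\frac32\log(1/\delta')$ and $21\le15\sqrt2$, the first term is at most $\alpha^{(2)}(\delta')$. By (1), the second is at most $\alpha_n^{(1)}(\delta')^2$. Their sum is at most $M_f\rho_n(\delta/n^2)$, and the failure probabilities sum to less than $2\delta$. ∎
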